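# Testing for Peer Effects When the Null Is Only Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can peer effects on an unobserved network be told apart from serial dependence and common shocks when neither is modeled? We take as the null only that the individual trajectories in an $n\times T$ panel, net of individual effects, are i.i.d. given common shocks. A product of pairwise terms built from peer covariates has expectation at most one under this null. This gives a test with guaranteed level for every $n$ and $T$, without moment, stationarity or factor restrictions. Power is studied in the linear two-way fixed-effects model with a stable network, exogenous time effects, conditionally centered sub-Gaussian errors, and one relevant covariate whose trajectories are i.i.d., sub-Gaussian and nondegenerate. If a fixed share of individuals have nonvanishing influence, the test is consistent when $T/\log n\to\infty$. For networks with links $\pm\theta$, degrees of roughly $d\le n^{1-\gamma}$, and $d\theta$ below a small constant, it attains the minimax detection boundary, which we show is $\theta^2\asymp \log n/T+1/(nd)$.

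## 1 Introduction

The outcome of one firm, worker or region often tracks the characteristics of another. This may reflect influence. It may also arise because both series are persistent, or because both respond to a shock that the researcher does not see. The last possibility is the correlated-effects problem of Manski (1993). Separating these explanations is especially hard when the data do not record who interacts with whom.

Consider the panel model

$$
y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+\beta x_{it}+\xi_i+\eta_t+\varepsilon_{it},\qquad i\le n,\quad t\le T, \tag{1.1}
$$

with unknown network $A=[\alpha_{ij}]$. Jung and Liu (2026) and Cai, Li and Guo (2026) test $A=0$ by using every other individual's covariate as an instrument. The latter paper allows heteroskedasticity and serially dependent covariates, but the errors must be conditionally independent over both indices. That is a substantive restriction in its applications, which use overlapping two-year differences and log productivity in levels. Clustering by individual is no remedy, because the Gram matrix of the peer instruments lies entirely within the clusters.

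We ask whether peer covariates still yield a test when the dependence is left unrestricted. Our null is

$$
H_0:\quad\text{the demeaned trajectories of the } n \text{ individuals are i.i.d. given some }\sigma\text{-field.}
$$

This is the common-shock sampling scheme of Andrews (2005). It allows unit roots, nonlinear own-covariate effects, any number of factors with i.i.d. loadings, and latent groups with i.i.d. membership.

Even this null has a testable implication. If common shocks make the covariates of some individuals resemble the outcomes of others, those covariates must also resemble each other. Peer effects create the first resemblance without the second. We obtain three results from this observation.

1. A product statistic gives a test of $H_0$ that is valid in finite samples, with no further assumptions (Theorem 1).
2. In model (1.1), under the sub-Gaussian, exogeneity and stability conditions of Section 3.2, the test is consistent when the number of individuals with nonvanishing influence grows faster than $\sqrt n+n\sqrt{\log n/T}$ (Theorem 2). For the bounded-degree example of Cai, Li and Guo (2026), this requires $T\gg\log n$. Their sufficient condition, under lighter moment assumptions and a narrower error structure, is $T\gg n^{1/3}$.
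3. Under the same conditions, for links $\pm\theta$, degrees of roughly $d\le n^{1-\gamma}$ and small $d\theta$, the minimax boundary is $\theta^2\asymp\log n/T+1/(nd)$. The test attains it without knowing $d$ or $\theta$ (Theorems 3 and 4).

Among tests that leave the network unspecified, the closest in robustness is that of Boot and Juodis (2026). It permits serial dependence with fixed $T$ and does not need identical distributions. Its validity is asymptotic, and its null requires independence across individuals apart from additive time effects. Tests of cross-sectional independence, such as that of Hounyo, Kao and Kim (2026), count common shocks as part of the alternative. The finite-sample panel methods of Spector, Barber and Candès (2025) rest on invariance assumptions for the errors. We know of no earlier test for peer effects that is valid under $H_0$ alone.

A second body of work concerns finite exchangeability. It is classical that conditionally i.i.d. variables are nonnegatively correlated, and one of our lower bounds adapts the comparison of sampling with and without replacement in Diaconis and Freedman (1980). Hutter (2022) tests the i.i.d. hypothesis against exchangeable alternatives by counting exact duplicates, which are absent from continuous data. Our statistic is an e-value (Ramdas and Wang, 2024). The inequality behind it is related to the birthday inequalities of Perkins (2016), and for finitely supported laws it can be deduced from inequality (4.1) of Lee, Oh and Seo (2025). We give a short direct proof. Our other lower bound applies the convex-order results of van Handel (2025) and Hua, Song and Tudose (2026).

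Section 2 constructs the test, Section 3 establishes validity and consistency, and Section 4 derives the detection boundary. Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

Let $y_i,x_i,\varepsilon_i,\eta\in\mathbb R^T$ denote trajectories after their time averages are subtracted. This removes the individual effects. Write $X$ for the full covariate array, $\|\cdot\|$ for the Euclidean norm, and $\rho(A)$ for the largest absolute row or column sum of $A$. For a scalar variable, $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$. A ratio with zero denominator and an empty maximum are zero, and an empty product is one. Limits are taken as $n\to\infty$, with $T$ and the data-generating law depending on $n$.

### 2.1 Why the quadratic form cannot be clustered

Before residualization, the off-diagonal form underlying the test of Cai, Li and Guo (2026) is

$$
U=\sum_i\sum_{t\ne s}\varepsilon_{it}\varepsilon_{is}\sum_{j\ne i}x_{jt}x_{js}.
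$$

For i.i.d. individuals,

$$
\mathbb EU=n(n-1)\sum_{t\ne s}\mathbb E(\varepsilon_{1t}\varepsilon_{1s})\,\mathbb E(x_{1t}x_{1s}).
$$

If both series are stationary AR(1) with positive coefficients, this mean has order $n^2T$. The null standard deviation in their Remark 3 is only of order $nT+n^{3/2}T^{1/2}$. Deleting all pairs of errors that belong to the same individual would remove the mean, but it would also remove every term of $U$.

### 2.2 A product statistic

Use independent fair coins, independent of the data, to assign each individual to a set $\mathcal I$ of receivers or a set $\mathcal J$ of senders. For $i\ne j$, define

$$
r_{ij}=\frac{y_i'x_j}{\|x_j\|^2},\qquad z_j=\frac{x_j}{\|x_j\|}.
$$

Thus $r_{ij}$ is the slope from regressing $i$'s outcome on $j$'s covariate. Given a threshold $\tau\ge0$, set, for $i\in\mathcal I$ and $j\in\mathcal J$,

$$
g_{ij}=\operatorname{sign}(r_{ij})\mathbf 1\{|r_{ij}|>\tau\},\qquad D_j=\sum_{i\in\mathcal I}|g_{ij}|.
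$$

Stacking over receivers gives vectors of length zero or one:

$$
\Phi_j=\frac{(g_{ij}z_j)_{i\in\mathcal I}}{\sqrt{D_j}},\qquad
w=\frac{(y_i)_{i\in\mathcal I}}{(\sum_{i\in\mathcal I}\|y_i\|^2)^{1/2}}.
$$

The vector $\Phi_j$ is a normalized signed sum of the selected peer instruments supplied by sender $j$. Define

$$
b_j=\Phi_j'w\in[0,1],\qquad a_{jk}=\Phi_j'\Phi_k=G_{jk}\,z_j'z_k,\qquad
G_{jk}=\frac{\sum_{i\in\mathcal I}g_{ij}g_{ik}}{\sqrt{D_jD_k}}.
$$

Here $b_j$ measures how well sender $j$ fits the receivers' outcomes, and $a_{jk}$ measures the similarity of two senders who fit the same receivers. For a fixed threshold, the statistic is

$$
W(\tau)=\prod_{j<k,\ j,k\in\mathcal J}\bigl(1-a_{jk}+b_jb_k\bigr). \tag{2.1}
$$

To interpret it, partial the outcomes out of the instruments by setting $\phi_j=\Phi_j-b_jw$. Each factor in (2.1) then equals $1-\phi_j'\phi_k$. Under $H_0$ the $\phi_j$ are conditionally i.i.d., so their inner products have nonnegative mean. Under peer effects, independent covariates are joint causes of the outcomes. The $a_{jk}$ average out, and the negative terms $-b_jb_k$ remain in the inner products.

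Finally, we average over thresholds. Let $\hat r=\max_{i\ne k,\ i,k\in\mathcal I}|r_{ik}|$ and

$$
W_n=\sum_{l\ge1}\frac{W(2^{-l}\hat r)}{l(l+1)}. \tag{2.2}
$$

The level-$\alpha$ test rejects when $W_n\ge1/\alpha$. The sum requires finitely many evaluations, because $W(\tau)$ is constant below the smallest nonzero $|r_{ij}|$.

## 3 Theory

### 3.1 Under the null

**Assumption 1 (the null $H_0$).** There is a $\sigma$-field $\mathcal G$ given which $(y_1,x_1),\dots,(y_n,x_n)$ are i.i.d.

Model (1.1) satisfies Assumption 1 if $A=0$ and the pairs $(x_i,\varepsilon_i)$ are i.i.d. given common shocks that include $\eta$. The individual effects are arbitrary. Identical distribution cannot simply be dropped, since every data set is a realization of independent point masses. A rejection is evidence against random sampling given common shocks, and attributing it to peer effects relies on (1.1).

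**Proposition 1.** If $\phi_1,\dots,\phi_m$ are i.i.d. in the unit ball of a Euclidean space, then

$$
\mathbb E\prod_{j<k}(1-\phi_j'\phi_k)\le1.
$$

**Theorem 1.** Under Assumption 1, for every $n$, $T$ and $\alpha\in(0,1)$,

$$
\mathbb EW_n\le1\qquad\text{and}\qquad \mathbb P(W_n\ge1/\alpha)\le\alpha .
$$

**Remark 1.** The proof conditions on the receivers. It therefore remains valid if the trajectories are first transformed by a common rule learned from the receivers, such as prewhitening, removing estimated factors, or combining several covariates into an index. By linearity, $W_n$ may also be averaged over many splits.

### 3.2 Under the alternative

The next two assumptions are used only for power. Throughout, $K\ge2$ is a fixed constant that the test does not need to know.

**Assumption 2.** Model (1.1) holds, and for all $i$ and all $v\in\mathbb R^T$:

(i) the $x_i$ are i.i.d., $\mathbb Ee^{v'x_i}\le e^{K\|v\|^2}$, and $\mathbb P(\|x_i\|^2<T/K)\le Ke^{-T/K}$;

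(ii) $\mathbb E(e^{v'\varepsilon_i}\mid X)\le e^{K\|v\|^2}$;

(iii) $\eta$ is independent of $X$, and $\mathbb E\|\eta\|^2\le KT$.

Part (i) covers nondegenerate stationary Gaussian covariates with bounded spectral density. Part (ii) implies $\mathbb E(\varepsilon_i\mid X)=0$. It permits heteroskedasticity and nonstationary serial correlation, and it does not restrict dependence between different individuals' errors.

**Assumption 3.** The matrix $A$ and the slope $\beta$ are deterministic, $\alpha_{ii}=0$, $\rho(A)\le1-1/K$, and $1/K\le|\beta|\le K$.

Fix $a_0>0$, and count the influential individuals by

$$
m_n=\#\Bigl\{j:\sum_i\alpha_{ij}^2\ge a_0^2\Bigr\}.
$$

**Theorem 2.** Under Assumptions 2 and 3, if

$$
\frac{m_n}{\sqrt n+n\sqrt{\log n/T}}\longrightarrow\infty, \tag{3.1}
$$

then $W_n\to\infty$ in probability.

**Remark 2 (examples).** Theorem 2 allows arbitrary signs and unequal link strengths. If a fixed share of individuals each have a link bounded away from zero, (3.1) reduces to $T/\log n\to\infty$. This covers the bounded-degree networks in Remark 2(b) of Cai, Li and Guo (2026). It does not cover a single link or their fully dense examples, several of which their test detects in sufficiently long panels. Neither set of guarantees contains the other.

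## 4 Extension to weak links and the detection boundary

We now let links become weak and numerous. For an integer $d\ge1$ and $\theta>0$, both depending on $n$, let $\mathcal P_n(d,\theta)$ contain the laws satisfying Assumptions 2 and 3 whose networks have the following properties:

- all entries lie in $\{0,\theta,-\theta\}$, and $\rho(A)\le1/5$;
- at least $n/K$ columns have at least $d/K$ nonzero entries;
- no row has more than $Kd\log n$ nonzero entries.

The logarithm leaves room for the degree fluctuations of random graphs. Put

$$
R_n=\theta^2\Big/\Bigl(\frac{\log n}{T}+\frac1{nd}\Bigr).
$$

**Theorem 3.** If $R_n\to\infty$, then $\inf_{P\in\mathcal P_n(d,\theta)}P(W_n\ge1/\alpha)\to1$.

Call a sequence of possibly randomized tests $\psi_n$ *valid* if $\limsup_n\sup_P\mathbb E_P\psi_n\le\alpha$, where $P$ ranges over the laws satisfying Assumption 1. Call it *powerless against* classes $\mathcal Q_n$ if $\limsup_n\inf_{P\in\mathcal Q_n}\mathbb E_P\psi_n\le\alpha$.

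**Theorem 4.** There is an absolute constant $c_0>0$ such that the following hold for fixed $K\ge100$ and $\gamma\in(0,1/2)$.

(a) Suppose $d\le n^{1-\gamma}$, $d\theta\le c_0$ and $\theta^2T/\log n\to0$. Every valid test is powerless against $\mathcal P_n(d,\theta)$, even when the errors are required to be independent across individuals given $X$. Without that requirement, the conclusion holds for every test with asymptotic level $\alpha$ at the single law $y_{it}=x_{it}+\varepsilon_{it}$, where all $x_{it},\varepsilon_{it}$ are independent $N(0,1)$.

(b) Suppose $d\le n^{1-\gamma}$ and $nd\theta^2\to0$. Every valid test is powerless against $\mathcal P_n(d,\theta)$, however fast $T$ grows.

(c) Take $a_0=\gamma/4$. Every valid test is powerless against the laws satisfying Assumptions 2 and 3 with $m_n\ge n^{1/2-\gamma}$, however fast $T$ grows.

Note that $\min(\theta^2T/\log n,\ nd\theta^2)\le2R_n$. Hence, when $d\le n^{1-\gamma}$ and $d\theta\le c_0$, parts (a) and (b), applied along subsequences, show that every valid test is powerless if $R_n\to0$. With Theorem 3, this gives the minimax boundary

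$$
\theta^2\asymp\frac{\log n}{T}+\frac1{nd}. \tag{4.1}
$$

**Remark 3 (the two terms).** The first term is the strength at which single links become visible in pairwise regressions. Below it, the worst-case errors allowed by Assumption 2 make pooling the links useless. The second term arises because a sufficiently weak network is indistinguishable from a random sample of a much larger interacting population. For a fixed total effect $d\theta\in(0,c_0]$ and $d\le n^{1-\gamma}$, the critical panel length is $T\asymp d^2\log n$.

**Remark 4 (sharpness of Theorem 2).** Part (a), with $d=1$ and $\theta=a_0=c_0$, shows that the order $\log n$ of the panel length cannot be reduced, even when $m_n\asymp n$. Part (c) shows that the term $\sqrt n$ in (3.1) cannot be replaced by a smaller power of $n$.

## 5 Concluding remarks

Peer covariates can distinguish an unobserved network from every pattern of serial dependence and common shocks compatible with random sampling, provided the conditions of Theorem 2 or 3 hold. The resulting test needs no variance estimator, and it attains the boundary (4.1) over the classes in Section 4.

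The power theory is narrower than the null theory. It assumes cross-sectionally independent covariates, so power after removing strong covariate factors remains to be studied. The least favorable errors in Theorem 4(a) have conditional mean zero, but their higher conditional moments depend on other individuals' data. We have not determined the boundary for errors fully independent of the covariates, or for links of widely varying strength. Finally, we report no numerical experiments. The test uses sample splitting and Markov's inequality, and we expect it to be conservative in small cross sections.

## Appendix: Proofs

We write w.h.p. for "with probability tending to one", and set $H=(I-A)^{-1}$ and $\delta=\sqrt{\log n/T}$. By the Neumann series, Assumption 3 gives $\rho(H)\le K$.

### A.1 Validity

**Proof of Proposition 1.** Assume $m\ge2$. For $\lambda\in[0,1]$, let $F(\lambda)=\mathbb E\prod_{j<k}(1-\lambda\phi_j'\phi_k)$, and put

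$$
q(v)=\prod_{k\ge3}(1-\lambda v'\phi_k),\qquad Q=\prod_{3\le j<k}(1-\lambda\phi_j'\phi_k)\ge0.
$$

Let $P$ be the law of $\phi_1$. Differentiate, use symmetry, and integrate out $\phi_1$ and $\phi_2$:

$$
F'(\lambda)=-\binom m2\mathbb E\bigl[\phi_1'\phi_2\,q(\phi_1)q(\phi_2)\,Q\bigr]
=-\binom m2\mathbb E\Bigl[Q\,\Bigl\|\int v\,q(v)\,P(dv)\Bigr\|^2\Bigr]\le0 .
$$

Hence $F(1)\le F(0)=1$. ∎

**Proof of Theorem 1.** Condition on $\mathcal G$, the coins and the receivers' data. Then $w$ and $\hat r$ are fixed, and the senders' covariates are i.i.d. At each threshold, every $\phi_j$ is the same function of $x_j$, and $\|\phi_j\|\le\|\Phi_j\|\le1$. Thus $W(2^{-l}\hat r)$ is nonnegative, and it has conditional mean at most one by Proposition 1. The weights in (2.2) sum to one, so $\mathbb EW_n\le1$. Markov's inequality gives the size bound. ∎

### A.2 Auxiliary lemmas

Let $\Omega$ be the event that $\min_j\|x_j\|^2\ge T/K$ and $\max_{j\ne k}|z_j'z_k|\le1/4$. Let $\chi=\{nT/(K\sum_{i\le n}\|y_i\|^2)\}^{1/2}$, with $\chi=1$ if all $y_i$ vanish.

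**Lemma 1.** Under Assumptions 2 and 3, if $\delta\to0$, then $\Omega$ holds w.h.p., $1/\chi=O_p(1)$, and

$$
\max_{j\ne k}|z_j'z_k|+\max_{i\ne j}|r_{ij}-\beta H_{ij}|=O_p(\delta).
$$

*Proof.* The bound on $\min_j\|x_j\|^2$ fails with probability at most $nKe^{-T/K}\to0$. Given $x_j$, the variables $z_j'x_k$ for $k\ne j$, and $z_j'\varepsilon_k$ for all $k$, have moment generating functions at most $e^{Ks^2}$. By a union bound, their largest absolute value $M_1$ over all such $j,k$ is $O_p(\sqrt{\log n})$. Conditioning on $\eta$ likewise gives $M_2=\max_j|x_j'\eta|=O_p(\sqrt{T\log n})$.

Since $y_i=\sum_kH_{ik}(\beta x_k+\varepsilon_k+\eta)$,

$$
|r_{ij}-\beta H_{ij}|\le\frac{K(K+1)M_1}{\|x_j\|}+\frac{KM_2}{\|x_j\|^2},\qquad |z_j'z_k|\le\frac{M_1}{\|x_k\|}.
$$

Both bounds are $O_p(\delta)$ uniformly. The second-moment matrices of $x_k$ and $\varepsilon_k$ are at most $2KI$. Minkowski's inequality therefore gives $\max_i\mathbb E\|y_i\|^2=O(T)$, and so $1/\chi=O_p(1)$. ∎

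**Lemma 2.** Let $S$ be a nonempty deterministic set of ordered pairs of distinct individuals. If each individual belongs to at most $\Delta=o(|S|)$ pairs, then w.h.p. both $S\cap(\mathcal I\times\mathcal J)$ and $S\cap(\mathcal I\times\mathcal I)$ have at least $|S|/5$ elements.

*Proof.* Each count has mean $|S|/4$. Disjoint pairs use different coins, so its variance is at most $2\Delta|S|$. Apply Chebyshev's inequality. ∎

**Lemma 3.** For any threshold $\tau$, let $B=\sum_{j\in\mathcal J}b_j$, $m_\tau=\#\{j:D_j>0\}$ and $\bar D=\max_{i\in\mathcal I}\sum_{j\in\mathcal J}|g_{ij}|$. On $\Omega$,

$$
\log W(\tau)\ge\frac{B^2-B}6-\sum_{j<k}(a_{jk}+a_{jk}^2),\qquad
B\ge\frac{\tau\chi}{\sqrt n}\sum_j\sqrt{D_j}. \tag{A.1}
$$

Moreover, for any array $(g_{ij})$ with entries in $\{0,\pm1\}$,

$$
|G_{jk}|\le1,\qquad\sum_{j<k}|G_{jk}|\le\bar D\,m_\tau. \tag{A.2}
$$

*Proof.* Cauchy–Schwarz gives $|G_{jk}|\le1$ and

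$$
\sum_{j,k}|G_{jk}|\le\sum_i\Bigl(\sum_j\frac{|g_{ij}|}{\sqrt{D_j}}\Bigr)^2\le\bar D\sum_{i,j}\frac{|g_{ij}|}{D_j}=\bar D\,m_\tau .
$$

For $|a|\le1/4$ and $b\in[0,1]$,

$$
\log(1-a+b)\ge\log(1-a)+\frac b{1-a+b}\ge-a-a^2+\frac b3 .
$$

Sum this over pairs and use $\sum_{j<k}b_jb_k\ge(B^2-B)/2$ to get the first inequality in (A.1). The second follows from

$$
b_j=\frac{\|x_j\|\sum_{i\in\mathcal I}|g_{ij}||r_{ij}|}{\sqrt{D_j}\,(\sum_{i\in\mathcal I}\|y_i\|^2)^{1/2}}\ge\frac{\tau\chi\sqrt{D_j}}{\sqrt n}.\qquad∎
$$

### A.3 Proof of Theorem 2

Condition (3.1) implies $\delta\to0$. We first show that network feedback cannot cancel an individual's influence. Put $v=He_j$, where $e_j$ is the $j$th coordinate vector. Since $\|A\|_{\rm op}\le\rho(A)\le1$,

$$
1=\|(I-A)v\|^2\le2v'(I-A)v=2H_{jj}.
$$

Let $h$ be $v$ without its $j$th entry, and let $A_{-j}$ be $A$ without its $j$th row and column. Then $(I-A_{-j})h=H_{jj}(\alpha_{ij})_{i\ne j}$. If $j$ is influential, it follows that $\|h\|\ge a_0/4$. Since $\sum_i|h_i|\le K$, some $i(j)\ne j$ satisfies

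$$
|H_{i(j)j}|\ge\theta_0:=a_0^2/(16K).
$$

Let $S$ consist of these $m_n$ pairs $(i(j),j)$. Each individual belongs to at most $1+K/\theta_0$ of them, so Lemma 2 applies.

Put $s=|\beta|\theta_0\ge\theta_0/K$. By Lemmas 1 and 2, w.h.p. every $|r_{ij}-\beta H_{ij}|$ is at most $s/8$, and $7s/8\le\hat r\le K^2+s/8$. Hence some $l\le l_0(K,a_0)$ gives $\tau=2^{-l}\hat r\in(s/4,s/2]$.

At this threshold every pair in $S\cap(\mathcal I\times\mathcal J)$ is selected, so $m_\tau\ge m_n/5$. Every selected pair has $|H_{ij}|\ge\theta_0/8$, so $\bar D\le8K/\theta_0$. Lemmas 1 and 3 and condition (3.1) now give

$$
B^2\ge\frac{s^2\chi^2m_\tau^2}{16n}\xrightarrow{p}\infty,\qquad
\sum_{j<k}(|a_{jk}|+a_{jk}^2)=O_p(\delta m_\tau)=o_p(m_\tau^2/n).
$$

By (A.1), $W(\tau)\to\infty$ in probability. Its weight in (2.2) is at least $1/\{l_0(l_0+1)\}$. ∎

### A.4 Proof of Theorem 3

It suffices to treat an arbitrary sequence of laws in $\mathcal P_n(d,\theta)$. Since $R_n\to\infty$ and $\theta\le1/5$, we have $\delta=o(\theta)$ and $\delta\to0$.

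Form $S$ by choosing $\lceil d/K\rceil\le d$ links in each of $\lceil n/K\rceil$ columns. Then $|S|\ge nd/K^2$ and $\Delta\le d+Kd\log n$, so Lemma 2 applies.

*Selection.* For $i\ne j$, the Neumann series gives $|H_{ij}-\alpha_{ij}|\le\theta\sum_{k\ge1}5^{-k}=\theta/4$. By Lemma 1, w.h.p.

$$
\max_{i\ne j}|r_{ij}-\beta\alpha_{ij}|\le0.3|\beta|\theta .
$$

Some link lies in $\mathcal I\times\mathcal I$ w.h.p. The first threshold $\tau=\hat r/2$ therefore lies between $0.35|\beta|\theta$ and $0.65|\beta|\theta$, and at this threshold $g_{ij}=\operatorname{sign}(\beta\alpha_{ij})$. Thus w.h.p. every $G_{jk}$ equals the value $G^0_{jk}$ computed from these signs, which is random only through the coins. By (A.2), $\sum_{j<k}|G^0_{jk}|\le Knd\log n$.

*Signal.* Each column contributes at most $d$ pairs to $S$, so w.h.p.

$$
\sum_j\sqrt{D_j}\ge\frac{|S\cap(\mathcal I\times\mathcal J)|}{\sqrt d}\ge\frac{n\sqrt d}{5K^2}.
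$$

Hence $B^2\ge c\chi^2nd\theta^2$ for some $c=c(K)>0$.

*Noise.* Let $\tilde z_j=z_j\mathbf 1\{\|x_j\|^2\ge T/K\}$. These vectors are i.i.d., have length at most one, and satisfy $\mathbb E\tilde z_j\tilde z_j'\preceq\kappa I$ with $\kappa=2K^2/T$. Write $\mu=\mathbb E\tilde z_j$ and $\zeta_j=\tilde z_j-\mu$. For $j\ne k$, we have $\mathbb E(\tilde z_j'\tilde z_k)^2\le\kappa$ and

$$
\tilde z_j'\tilde z_k=\|\mu\|^2+\mu'\zeta_j+\mu'\zeta_k+\zeta_j'\zeta_k .
$$

Each of the first three terms has expected absolute value at most $\kappa$. The last terms are centered, are uncorrelated across pairs $j<k$, and have variance at most $\kappa$. Conditioning on the coins and putting $V=nd\log n/T$, we obtain

$$
\sum_{j<k}\bigl\{G^0_{jk}\tilde z_j'\tilde z_k+(G^0_{jk}\tilde z_j'\tilde z_k)^2\bigr\}=O_p(V+\sqrt V)=O_p(1+V).
$$

W.h.p. the left side equals $\sum_{j<k}(a_{jk}+a_{jk}^2)$. Since $nd\theta^2=R_n(1+V)$, (A.1) shows that $W_n\ge W(\hat r/2)/2\to\infty$ in probability. ∎

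### A.5 Proof of Theorem 4

In each part we construct a null law within total variation $o(1)$ of a mixture of the stated alternatives. The average power is then at most $\alpha+o(1)$, which suffices.

We take $\beta=1$ and $\xi_i=\eta_t=0$, and we specify trajectories before demeaning. Demeaning is an orthogonal projection, so it preserves the moment generating function bounds. Under every alternative the covariates are i.i.d. $N(0,I_T)$. They satisfy Assumption 2(i), because

$$
\mathbb P(\chi^2_{T-1}<T/K)\le e^{T/K}3^{-(T-1)/2}\le Ke^{-T/K}.
$$

**Lemma 4.** There is an absolute constant $c_1>0$ with the following property. Let $Z$ be a centered vector in $\mathbb R^T$ that takes finitely many values $v_k$ with probabilities $p_k>0$. Suppose $\|v'Z\|_{\psi_2}\le c_1$ for every unit vector $v$. Then there are probability densities $q_k$ such that $\sum_kp_kq_k$ is the standard normal density $\varphi$, and

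$$
\int e^{v'(u-v_k)}q_k(u)\,du\le e^{\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^T .
$$

*Proof.* Let $G\sim N(0,I_T)$. Theorem 1.1 of van Handel (2025) gives an absolute constant $C$ such that any centered vector $Y$ whose unit projections satisfy $\mathbb P(|v'Y|>t)\le2e^{-t^2/2}$ obeys $\mathbb Ef(Y)\le\mathbb Ef(CG)$ for all convex $f$. For small $c_1$, it follows that $\mathbb Ef(Z)\le\mathbb Ef(G/2)$ for all convex $f$.

Under this strict domination, Proposition 3.3 of Hua, Song and Tudose (2026) provides functions

$$
f_k(u)=\frac{e^{U_k+V_k'u}}{\sum_jp_je^{U_j+V_j'u}}\qquad\text{with}\qquad \mathbb Ef_k(G)=1,\quad\mathbb E[Gf_k(G)]=v_k .
$$

Set $q_k=f_k\varphi$. Since $f_k$ is log-concave, the Brascamp–Lieb (1976) variance inequality bounds the covariance of every exponential tilt of $q_k$ by $I$. This covariance is the Hessian of the log moment generating function, so integrating twice gives the claim. ∎

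In the cited proof, the normalized coefficients $(U_k,V_k)$ are the unique maximizer of a function that is jointly continuous in the coefficients and the atoms. They therefore depend measurably on the atoms.

**Proof of (a).** Fix $\sigma\in\{0,1\}$. Make each individual a leader or a follower by a fair coin. Under the null, $x_i$ and $u_i$ are independent $N(0,I_T)$ vectors, with $y_i=x_i+\sigma u_i$ for leaders and $y_i=x_i+u_i$ for followers. Individuals are i.i.d., and $\sigma=1$ gives the single law in the statement. W.h.p. each type has at least $n/3$ members. We condition on such an assignment.

*Step 1: a random network.* Choose $d$ disjoint pools $\mathcal L_1,\dots,\mathcal L_d$, each containing $M=\lfloor n/(3d)\rfloor$ leaders. Followers move in order. Each picks one leader from every pool, independently and uniformly among those picked fewer than $8d$ times so far. Each pick receives an independent fair weight $\pm\theta$. This process is independent of the covariates and of the leaders' data. At most $n/(12d)\le M/2$ members of a pool are ever unavailable.

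The network has at least $nd/3$ links, at most $d$ per row and at most $8d$ per column. Consequently at least $n/48$ columns have $d/6$ or more links. If $c_0\le1/40$, then $\rho(A)\le1/5$, and the network is admissible.

*Step 2: the peer term is sub-Gaussian over the choice of links.* For $t\in\mathbb R^{dM}$, define

$$
|t|_l=\inf\Bigl\{s>0:\frac1M\sum_{j\in\mathcal L_l}e^{t_j^2/s^2}\le2\Bigr\},\qquad \nu(t)=\Bigl(\sum_l|t|_l^2\Bigr)^{1/2}.
$$

Then $\nu$ is a norm. Apply $(M+1)^p\le1+pM$, valid for $p\in[0,1]$, with $p=t_j^2/\sum_{k\in\mathcal L_l}t_k^2$. This gives $\nu(t)\le\ell\|t\|$, where $\ell=\{\log(M+1)\}^{-1/2}$. Since $d\le n^{1-\gamma}$, we have $\ell^2=O(1/\log n)$.

For a standard normal vector $g$, put $F_l=M^{-1}\sum_{j\in\mathcal L_l}e^{g_j^2/4}\ge1$. Jensen's inequality gives $|g|_l^2\le4\max(1,\log_2F_l)\le4F_l$. Since $\mathbb EF_l=\sqrt2$, it follows that $\mathbb E\nu(g)\le\sqrt{6d}$.

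Let $\Lambda=\sup_{\|v\|=1}\nu((v'y_j)_j)$, where $j$ runs over the pools. The leaders' outcomes have i.i.d. Gaussian entries with variance at most two. Chevet's inequality (Ledoux and Talagrand, 1991, Section 3.3) and the Gaussian Poincaré inequality give

$$
\mathbb E\Lambda\le\sqrt2\,\{\mathbb E\nu(g)+\ell\sqrt T\},\qquad\operatorname{Var}\Lambda\le2\ell^2 .
$$

We have $\theta\sqrt d\le c_0$ and $\theta\ell\sqrt T\to0$. Therefore the event $\mathcal E=\{\theta\Lambda\le4c_0\}$ holds w.h.p.

Fix leaders' data in $\mathcal E$ and the rows drawn before that of follower $i$, and let $Z_i=\sum_j\alpha_{ij}y_j$. For a unit vector $v$, the variable $v'Z_i$ is a sum of $d$ independent symmetric terms. At least half of each pool is available, so Jensen's inequality bounds the $\psi_2$ norm of the $l$th term by $\sqrt2\,\theta\,|(v'y_j)_j|_l$. The standard bound for independent sums (Vershynin, 2018, Proposition 2.6.1) then gives $\|v'Z_i\|_{\psi_2}\le C'\theta\Lambda\le4C'c_0$, with $C'$ absolute. Choose $c_0$ so that this is at most $c_1$.

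*Step 3: the alternatives.* Fix a realization of $A$, and generate all covariates and the leaders' outcomes as under the null. On $\mathcal E$, apply Lemma 4 to each $Z_i$, given the earlier rows. Draw the followers' $u_i$ independently, each from the density attached to its realized row, and set

$$
\varepsilon_i=u_i-Z_i,\qquad y_i=x_i+u_i .
$$

Off $\mathcal E$, give followers independent $N(0,I_T)$ errors and define their outcomes by (1.1). Model (1.1) holds in both cases, and Lemma 4 gives Assumption 2(ii). The law therefore belongs to $\mathcal P_n(d,\theta)$. If $\sigma=0$, the leaders' outcomes are functions of $X$, so the errors are independent across individuals given $X$.

Now average over $A$, summing out the followers' rows in reverse order. On $\mathcal E$, each summation produces the factor $\sum_kp_kq_k(u_i)=\varphi(u_i)$, whatever the earlier rows are. Hence the followers' $u_i$ are i.i.d. $N(0,I_T)$ given the covariates and the leaders' data. The mixture coincides with the null on $\mathcal E$. Taking $\sigma=0$ and $\sigma=1$ proves the two assertions. ∎

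**Proof of (b) and (c).** Choose integers $1\le k\le N$ with $k\theta^2\le1$, and a probability $\pi$. Draw a latent population $(x_l^*,\varepsilon_l^*)_{l\le N}$ of independent $N(0,I_{2T})$ vectors, and put $y_l^*=x_l^*+\varepsilon_l^*$. Let $\mathcal G$ be the $\sigma$-field it generates. Given $\mathcal G$, generate individuals independently as follows.

- With probability $\pi$, individual $i$ is a leader and copies $(y_l^*,x_l^*)$ for a uniform label $l=l(i)$.
- Otherwise $i$ is a follower and picks a uniform $k$-subset $\mathcal S_i$ of the labels. Its outcome is $y_i=x_i+\theta\sum_{l\in\mathcal S_i}y_l^*+u_i$, with fresh independent $x_i,u_i\sim N(0,I_T)$.

This law satisfies Assumption 1.

The leaders' labels are distinct except with probability at most $(n\pi)^2/N$. Condition on the types, on distinct labels and on the subsets. The data then obey (1.1), with $\alpha_{ij}=\theta\mathbf 1\{l(j)\in\mathcal S_i\}$ for followers $i$ and leaders $j$, and zero otherwise. The covariates are i.i.d. standard normal. A follower's error is $u_i$ plus the contributions of the unsampled labels. Every error is thus centered Gaussian, independent of $X$, and has covariance at most $3I_T$. So Assumption 2 holds for every $T$. It remains to show that w.h.p. the labels are distinct and the network is admissible.

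For (b), take $\pi=1/2$, $k=\lfloor\theta^{-2}\rfloor$ and $N=\lceil nk/d\rceil$. Then $(n\pi)^2/N=O(nd\theta^2)\to0$, and $d/(2n)\le k/N\le d/n$. Condition on distinct labels and on types with at least $n/3$ members each.

Each leader's column count is binomial with mean in $[d/6,d]$. Each follower's row count is hypergeometric with mean at most $d$. The Chernoff bound applies to both (Hoeffding, 1963), and shows that a given count exceeds $4d\log n$ with probability at most $e^{2d-4d\log n}\le n^{-2}$. Hence w.h.p. the row condition holds and

$$
\rho(A)\le4d\theta\log n=4\sqrt{nd\theta^2}\,\sqrt{d/n}\,\log n\to0 .
$$

By the Paley–Zygmund inequality, each leader's count is at least $d/12$ with probability at least $1/28$. These events are pairwise nonpositively correlated, because the membership indicators of independent uniform subsets are negatively associated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, w.h.p. at least $n/100$ columns have $d/12$ or more links. This proves (b).

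For (c), take $k=1$, $\theta=\gamma/4$, $N=\lceil n^{1+\gamma}\rceil$ and $\pi=n^{-1/2+\gamma/4}$. Then $(n\pi)^2/N\le n^{-\gamma/2}\to0$. With $p=\lfloor1/\gamma\rfloor+1$, the probability that some column has $p$ or more links is at most $n(n/N)^p\to0$. So w.h.p. every column has at most $1/\gamma$ links, and $\rho(A)\le1/4$.

The number of leaders is $L=\{1+o_p(1)\}n\pi$. Given $L$ and distinct labels, the number of links is binomial with parameters $n-L$ and $L/N$. It therefore equals $\{1+o_p(1)\}n^{1/2-3\gamma/4}$. The number $m_n$ of nonzero columns is at least $\gamma$ times this, which exceeds $n^{1/2-\gamma}$ w.h.p. This proves (c). ∎
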